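\documentclass[reqno,11pt]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\alph*)}}

\newcommand{\xobst}{{\mathcal{X}_{obst}}}
\newcommand{\xfree}{{\mathcal{X}_{free}}}
\newcommand{\xobddry}{{\partial\xobst}}
\newcommand{\F}[1]{\mathcal{F}_{#1}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\clr}{\textup{\textsc{clr}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
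\newtheorem{ex}[theorem]{Example}

\title[Obstacle Seams and Clearance]{Obstacle Seams and the Origin of
Discontinuities in Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Differential inclusion, Minimal time function, Clearance, Envelope generator}
\subjclass[2020]{49N60, 93B03, 34A60}

\begin{document}

\begin{abstract}
We study envelope generators: the boundary points of a closed obstacle in $\RR^n$ from which
discontinuities of the clearance (or minimal time) function enter free space. The dynamics is a
locally Lipschitz differential inclusion with compact convex values and linear growth.
The \emph{seam} of the obstacle consists of the points near which arbitrarily small connected
pieces of free space contain both states of arbitrarily small clearance and states of clearance
above a fixed level. We prove that every envelope generator lies in the closure of the seam, and
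that a seam point is an envelope generator whenever no trajectory starting there stays in the
seam for a positive time. A second criterion covers certain systems that can stand still.
These results contain the sufficient condition of Armstrong, Denny and LeCrone, and need neither
their tangent ball nor their connectedness hypothesis. Under an accessibility assumption, the
discontinuities produced have positive $(n-1)$--dimensional measure. Where zero is not an
admissible velocity, the envelope generators form exactly the closure of the seam in two cases:
locally connected obstacles in the plane, and generic smooth obstacles in any dimension.
A Dubins car beside a disc of its own turning radius shows that this equality fails in general.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the clearance of a nonlinear control system from a closed obstacle, that is,
the least cost at which a given state can be driven into the obstacle. Without local
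controllability, clearance is often discontinuous. We ask at which points of the obstacle these
discontinuities begin.

The question arises in motion planning \cite{L06}, where clearance serves as a safety margin.
Near a discontinuity, an arbitrarily small error in the state changes this margin by a definite
amount. It is therefore useful to locate discontinuities from information available at the
obstacle itself.

Much of the literature on minimal time functions either proves continuity or assumes it. We
refer to \cite{S22} for conditions that ensure continuity, and to \cite{CMN24,CNN12} for the
structure of value functions that are continuous but not Lipschitz. The study of discontinuities
goes back to Isaacs \cite{I65}, whose barriers issue from the boundary of the usable part of a
smooth target. Semipermeable surfaces of this kind are studied in \cite{C97,Q92}, and necessary
conditions for barriers of smooth state constraints are derived in \cite{DL13}.

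For general closed obstacles, the closest result, and the strongest known to us, is the main
theorem of Armstrong, Denny and LeCrone \cite[Theorem 5.12]{ADL}. They call a boundary point
$y_0$ an \emph{envelope generator} if free space discontinuities with arbitrarily small clearance
accumulate at $y_0$. They show that this happens if $y_0$ is accessible from and to free space,
free space is connected in small balls about $y_0$, and all velocities at $y_0$ point strictly
into a tangent ball in which the obstacle cannot be struck from free space. They also show by
example that these conditions are not necessary. We weaken the hypotheses of their theorem,
strengthen its conclusion, and obtain necessary and sufficient conditions for two large classes
of problems.

The paper is arranged as follows. Section~\ref{sec:def} fixes the setting, which is that of
\cite{ADL}. In Section~\ref{sec:ham} we extract two weak consequences of strict directionality
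of the velocities. One of them, the absence of \emph{stalling}, is shared by some systems that
can stand still.

In Section~\ref{sec:seam} we introduce the \emph{seam} $\Sigma$ of an obstacle, which plays the
role of Isaacs' boundary of the usable part and makes sense for every closed set. We then prove
our main tool, Lemma~\ref{lem:transport}. It says that a connected free set containing states of
low and of high clearance either contains a front of discontinuities, or has a part that can be
carried forward by the dynamics to another set of the same kind.

Section~\ref{sec:disc} begins by showing that every envelope generator lies in
$\overline\Sigma$ (Theorem~\ref{thm:nec}). The main result is Theorem~\ref{thm:main}. For an
arbitrary closed obstacle, a point $y_0\in\Sigma$ is an envelope generator if no trajectory from
$y_0$ stays in $\Sigma$ for a positive time. The same holds if the system does not stall at $y_0$
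and no short trajectory leads from $y_0$ to another seam point. If in addition the system is
reverse accessible near $y_0$, the discontinuities have positive $(n-1)$--dimensional Hausdorff
measure in every neighborhood of $y_0$. The theorem of \cite{ADL} is a special case
(Corollary~\ref{cor:ADL}).

As applications we show that, where zero is not an admissible velocity, $y_0$ is an envelope
generator \emph{if and only if} $y_0\in\overline\Sigma$, provided that the obstacle is planar and
locally connected (Theorem~\ref{thm:plane}) or smooth and generic (Theorem~\ref{thm:generic}).
This equivalence is false in general (Example~\ref{ex:dubins}), and we do not obtain a
characterization that is valid for all systems and all obstacles.

\section{Definitions and Assumptions}\label{sec:def}

\subsection{General Setting}
The state space is $\RR^n$, and $B_r(x)$ denotes an open Euclidean ball. The admissible
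velocities are given by a multifunction $F:\RR^n\rightrightarrows\RR^n$.

\begin{ass}[Standing Hypotheses]\mbox{ }
\begin{itemize}[leftmargin=4em]
\item[{\bf (SH1)}] Each $F(x)$ is nonempty, compact and convex.
\item[{\bf (SH2)}] For some $C>0$ we have $\|v\|\le C(1+\|x\|)$ whenever $v\in F(x)$.
\item[{\bf (SH3)}] $F$ is locally Lipschitz for the Hausdorff distance.
\end{itemize}
\end{ass}

A {\bf trajectory} is an absolutely continuous map $\pi:[0,T_\pi]\to\RR^n$ with
$\dot\pi\in F(\pi)$ almost everywhere. Its cost is $c_\pi:=\int_0^{T_\pi}\psi(\pi,\dot\pi)\,dt$,
where $\psi:\RR^n\times\RR^n\to(0,\infty)$ is a fixed continuous function. The {\bf minimal
Hamiltonian} is $h_F(x,\xi):=\min_{v\in F(x)}\langle v,\xi\rangle$.

The {\bf obstacle} $\xobst$ is any closed set, and {\bf free space} is
$\xfree:=\RR^n\setminus\xobst$. Points and subsets of $\xfree$ are called free. A trajectory is
{\bf admissible} if it stays in $\overline{\xfree}$. Trajectories are not assumed admissible
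unless we say so. The following notions are taken from \cite{ADL}.

\begin{definition}\mbox{ }
\begin{enumerate}
\item The cost--distance $d_c(x,y)\in[0,\infty]$ is the infimum of $c_\pi$ over admissible
trajectories from $x$ to $y$. The forward and reverse reachable sets are
\[
\F{\rho}(x):=\{y:d_c(x,y)<\rho\},\qquad \R{\rho}(x):=\{y:d_c(y,x)<\rho\},
\]
and the {\bf clearance} is $\clr(x):=\inf_{y\in\xobst}d_c(x,y)$.

\item Let $W_\rho:=\{x\in\xfree:\clr(x)<\rho\}$. For free $x$, let $\rho_{min}(x)$ and
$\rho_{max}(x)$ be the infimum and supremum of $\{\rho>0:x\in\partial W_\rho\}$, both taken to be
$\infty$ if $\clr(x)=\infty$. The {\bf wave envelope} is
\[
E:=\{x\in\xfree:\rho_{min}(x)<\rho_{max}(x)\}.
\]

\item A point $y_0\in\xobddry$ is an {\bf envelope generator} if there are $x_k\in E$ with
$x_k\to y_0$ and $\rho_{min}(x_k)\to0$.

\item The set of {\bf cliff points} is
\[
\Cl:=\{y\in\xobddry:\R{\rho}(y)\cap\xfree\neq\emptyset\text{ for all }\rho>0\}.
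\]
\end{enumerate}
\end{definition}

Clearance is discontinuous at every point of $E$ (cf.\ \cite[Theorem 5.3]{ADL}), and the envelope
generators form a closed set. For comparison we state the result that we improve. It is not used
in the proofs.

\begin{theorem}[{\cite[Theorem 5.12]{ADL}}]\label{thm:ADL}
Let $y_0\in\Cl$ satisfy $\F{\rho}(y_0)\cap\xfree\ne\emptyset$ for all $\rho>0$, together with the
following conditions.
\begin{itemize}[leftmargin=4em]
\item[{\bf (H1)}] There are $\xi\in\RR^n$ and $r^\star>0$ such that {\rm(a)} $h_F(y_0,\xi)>0$, and
{\rm(b)} the ball $B_{r^\star}(y_0+r^\star\xi/\|\xi\|)$ contains no cliff point.
\item[{\bf (H2)}] $B_r(y_0)\cap\xfree$ is connected for all small $r>0$.
\end{itemize}
Then $y_0$ is an envelope generator.
\end{theorem}

\subsection{Minimal Time and Flows}
Since $\psi$ need not be convex in the velocity, we avoid cost--optimal trajectories and work
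with time. Let $d(x,w)\in[0,\infty]$ be the infimum of the durations of trajectories from $x$ to
$w$, and put
\[
\Theta(x):=\inf_{w\in\xobst}d(x,w),\qquad
\mathcal A_t(x):=\{\pi(T_\pi):\pi(0)=x,\ T_\pi\le t\}.
\]
By concatenation, every trajectory satisfies
\begin{equation}\label{eq:DPP}
\Theta(\pi(t))\ge\Theta(\pi(0))-t.
\end{equation}
We use the following known facts.

\begin{proposition}\label{prop:standard}\mbox{ }
\begin{enumerate}
\item {\rm(\cite[Chapter 4]{CLSW98}, \cite[Section 2]{WZ98})} Trajectories start from every point
and can be continued for all time. A sequence of trajectories on $[0,T]$ with bounded initial
points has a subsequence that converges uniformly to a trajectory. Consequently
$\mathcal A_t(x)$ is compact, $\Theta$ is lower semicontinuous, and $\Theta(x)$ is attained by a
time--optimal trajectory whenever it is finite.

\item {\rm(\cite[Chapter 9]{AF90}, \cite{O90})} There is a continuous map
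$g:\RR^n\times\RR^n\to\RR^n$, locally Lipschitz in the first variable uniformly in the second,
such that $g(x,v)\in F(x)$ for all $(x,v)$, and $g(x,v)=v$ when $v\in F(x)$.
\end{enumerate}
\end{proposition}

In (b) one may take the Steiner point of $\{w\in F(x):\|w-v\|\le2\dist(v,F(x))\}$.

The {\bf flow along} a trajectory $\pi$ is the flow $\Phi_t$ of the equation
$\dot z=g(z,\dot\pi(t))$. By (SH2) and uniqueness, each $\Phi_t$ is a homeomorphism of $\RR^n$.
Every orbit $t\mapsto\Phi_t(x)$ is a trajectory, and the orbit of $\pi(0)$ is $\pi$. If two orbits
stay in a set on which $g(\cdot,v)$ is $L$--Lipschitz for all $v$, then
\begin{equation}\label{eq:flow}
\|\Phi_t(x)-\Phi_t(z)\|\le e^{Lt}\|x-z\|,\qquad
\|\dot\Phi_t(x)-\dot\Phi_t(z)\|\le Le^{Lt}\|x-z\|\quad\text{a.e.}
\end{equation}
In particular, $x\mapsto\mathcal A_t(x)$ is locally Lipschitz for the Hausdorff distance, and
\begin{equation}\label{eq:interior}
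\mathcal A_t(x)\cap\operatorname{int}\xobst\ne\emptyset
\quad\Longrightarrow\quad\Theta\le t\text{ on a neighborhood of }x.
\end{equation}

Whenever a point $y_0$ is under discussion we use the following {\bf local constants}. On
$\overline{B_2(y_0)}$, let $M\ge1$ bound the admissible speeds, let $L$ be a Lipschitz constant
for all $g(\cdot,v)$, and let $0<\psi_-\le\psi(x,v)\le\psi_+$ for $v\in F(x)$. Put
$t^\circ:=1/M$. A trajectory of duration at most $t^\circ$ that meets $B_1(y_0)$ stays in
$B_2(y_0)$. Hence a trajectory that starts or ends in $B_1(y_0)$ has
$c_\pi\ge\psi_-\min\{T_\pi,t^\circ\}$, so small cost forces small duration. A time--optimal
trajectory from a free point is free until it ends, and is therefore admissible. It follows that
for $x\in B_1(y_0)\cap\xfree$,
\begin{equation}\label{eq:compare}
\clr(x)\ge\psi_-\min\{\Theta(x),t^\circ\},\qquad
\clr(x)\le\psi_+\Theta(x)\ \text{ if }\ \Theta(x)\le t^\circ.
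\end{equation}

\section{Weak Forms of Directionality}\label{sec:ham}

By separation, (H1)(a) holds for some $\xi$ exactly when $0\notin F(y_0)$. The next definition
isolates a weaker property.

\begin{definition}\label{def:stall}
The system {\bf does not stall} at $y_0$ if there is $t_0>0$ with the following property: for no
sequences $x_k\to y_0$ and $w_k\to y_0$ does $d(x_k,w_k)$ converge to a number in $(0,t_0]$.
\end{definition}

\begin{proposition}\label{prop:stall}
The system does not stall at $y_0$ in either of the following cases.
\begin{enumerate}
\item $0\notin F(y_0)$.
\item $F$ is a constant set, and there is $c>0$ with $cv/\|v\|\in F$ for all nonzero $v\in F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $\xi$, $c>0$ and $R\le1$ with $h_F(\cdot,\xi)\ge c$ on $B_R(y_0)$, and let
$t_0:=R/(4M)$. A trajectory of duration $T\le2t_0$ starting in $B_{R/2}(y_0)$ stays in $B_R(y_0)$,
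so $cT\le\langle\pi(T)-\pi(0),\xi\rangle$. Thus $x_k,w_k\to y_0$ and $d(x_k,w_k)<2t_0$ imply
$d(x_k,w_k)\to0$.

(b) If $x\ne w$ and $d(x,w)<\infty$, then by convexity $w-x$ is a positive multiple of an element
of $F$. Hence $d(x,w)\le\|w-x\|/c$.
\end{proof}

For $y_0\in\overline\Cl$, let $T_{\overline\Cl}(y_0)$ be the contingent cone, that is, the set of
limits of $(y_k-y_0)/t_k$ with $y_k\in\overline\Cl$ and $t_k\searrow0$. We consider the following
condition.
\begin{itemize}[leftmargin=4em]
\item[{\bf (H1$'$)}] There is $t_0>0$ such that $\pi(t)\notin\overline\Cl$ for every trajectory
$\pi$ from $y_0$ and every $t\in(0,t_0]$.
\end{itemize}

\begin{proposition}\label{prop:cone}
Let $y_0\in\overline\Cl$. Then {\rm(H1)} implies $F(y_0)\cap T_{\overline\Cl}(y_0)=\emptyset$,
and this in turn implies {\rm(H1$'$)}.
\end{proposition}

\begin{proof}
Under (H1)(b) the open ball misses $\overline\Cl$, which means that
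$2r^\star\langle y-y_0,\xi\rangle\le\|\xi\|\,\|y-y_0\|^2$ for all $y\in\overline\Cl$. So
$\langle\cdot,\xi\rangle\le0$ on $T_{\overline\Cl}(y_0)$, whereas $\langle\cdot,\xi\rangle>0$ on
$F(y_0)$.

If (H1$'$) fails, there are trajectories $\pi_k$ from $y_0$ and times $t_k\searrow0$ with
$\pi_k(t_k)\in\overline\Cl$. By (SH3) and convexity, the mean velocity $(\pi_k(t_k)-y_0)/t_k$ lies
within $O(t_k)$ of $F(y_0)$. A subsequence converges to an element of
$F(y_0)\cap T_{\overline\Cl}(y_0)$.
\end{proof}

\section{Seams and Jump Fronts}\label{sec:seam}

Low and high clearance may occur on opposite sides of a thin obstacle without causing any
discontinuity in free space. We therefore ask that they occur in the same small connected set.

\begin{definition}\label{def:seam}
For $\delta>0$, let $\Sigma_\delta$ be the set of points $y$ such that, for every $r>0$, there is
a connected open set $U\subset B_r(y)\cap\xfree$ with
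\[
\inf_U\Theta<r\qquad\text{and}\qquad\sup_U\Theta>\delta.
\]
The {\bf seam} is $\Sigma:=\bigcup_{\delta>0}\Sigma_\delta$.
\end{definition}

The seam does not depend on $\psi$. By \eqref{eq:compare}, using $\clr$ in place of $\Theta$
gives the same set $\Sigma$. The definition simplifies under the following weakening of (H2),
which holds, for example, if $\xfree$ is a half--space in some continuous chart about $y_0$.
\begin{itemize}[leftmargin=4em]
\item[{\bf (H2$'$)}] For every $r>0$ there is $r'>0$ such that $B_{r'}(y_0)\cap\xfree$ lies in a
single component of $B_r(y_0)\cap\xfree$.
\end{itemize}

\begin{proposition}\label{prop:seam}\mbox{ }
\begin{enumerate}
\item If a trajectory from a free point meets $\xobst$, it first does so at a cliff point.
\item $y_0\in\overline\Cl$ if and only if there are free points $x_k\to y_0$ with
$\Theta(x_k)\to0$. In particular, $\Sigma\subset\overline\Cl\subset\xobddry$.
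\item Under {\rm(H2$'$)}, $y_0\in\Sigma$ if and only if $y_0\in\overline\Cl$ and
$\limsup_{x\to y_0}\Theta(x)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The short arcs that end at the first meeting point start at free points, are admissible, and
have arbitrarily small cost.

(b) Given such $x_k$, the endpoints of time--optimal trajectories from $x_k$ are cliff points and
tend to $y_0$. Conversely, a cliff point is reached from free points at arbitrarily small cost,
hence in arbitrarily short time and from arbitrarily close by. A diagonal sequence gives the
$x_k$.

(c) Necessity follows from (b). For sufficiency, take for $U$ the component given by (H2$'$).
\end{proof}

Next we describe the discontinuities that our method produces.

\begin{definition}\label{def:front}
Let $0<\eps<h$. An {\bf $(\eps,h)$--front in} a set $B$ is a nonempty set of the form
$\Gamma=U\cap\partial V$, where $V\subset U\subset B\cap\xfree$ are open sets and
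\[
\Theta\le\eps\ \text{ on }\Gamma,\qquad\Theta\ge h\ \text{ on }V.
\]
A point $y_0\in\xobddry$ is a {\bf front generator} if for every $R>0$ there is $h>0$ such that,
for every $\eps\in(0,h)$, there is an $(\eps,h)$--front in $B_R(y_0)$.
\end{definition}

The front generators also form a closed set. We call the system {\bf reverse accessible} at $x$
if $\{z:d(z,x)\le t\}$ has nonempty interior for every $t>0$. By Krener's theorem \cite{K74},
this holds if $F$ has a family of smooth selections whose Lie algebra has rank $n$ at $x$.

\begin{proposition}\label{prop:front}
Let $y_0$ be a front generator. For every $R>0$ there is $\mu>0$ such that, for all
$\rho\in(0,\mu)$, the set
\begin{equation}\label{eq:jumpset}
\{x\in E\cap B_R(y_0):\rho_{min}(x)<\rho,\ \rho_{max}(x)\ge\mu\}
\end{equation}
is nonempty. In particular, $y_0$ is an envelope generator. If the system is reverse accessible
at all points near $y_0$, then the sets \eqref{eq:jumpset} have positive
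$\mathcal H^{n-1}$ measure.
\end{proposition}

\begin{proof}
We may assume that $R\le1$ is as small as we like and that $h\le t^\circ$. Put $\mu:=\psi_-h$.
Choose $\eps<\rho/\psi_+$ and an $(\eps,h)$--front $\Gamma=U\cap\partial V$ in $B_R(y_0)$. By
\eqref{eq:compare}, $\clr\le\psi_+\eps$ on $\Gamma$ and $\clr\ge\mu$ on $V$. Hence
$\Gamma\subset\partial W_\nu$ for every $\nu\in(\psi_+\eps,\mu]$, so $\Gamma$ is contained in
\eqref{eq:jumpset}.

Now assume reverse accessibility. Take $x\in\Gamma$ and a ball $B\subset U$ centered at $x$. For
small $t<h-\eps$, the set $\{z:d(z,x)\le t\}$ lies in $B$, and $\Theta\le t+\eps<h$ on it. So
$B\setminus V$ contains an open ball. So does $B\cap V$. After shrinking them, we may write these
balls as $B'+e$ and $B'$, with $e\neq0$. For each $z\in B'$ the segment from $z$ to $z+e$ lies in
$B$ and leaves $V$, so it meets $\Gamma$. The orthogonal projection of $\Gamma$ onto $e^\perp$
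therefore contains an $(n-1)$--dimensional ball, and $\mathcal H^{n-1}(\Gamma)>0$.
\end{proof}

The proof of Theorem~\ref{thm:ADL} in \cite{ADL} shows that clearance omits an interval of values
near $y_0$, and then uses connectedness to find a discontinuity. We keep their use of
connectedness. The next lemma supplies a way to continue when no interval is omitted.

\begin{lemma}[Transport]\label{lem:transport}
Let $0<\eta\le\eps<h\le t^\circ$. Let $U\subset B_1(y_0)\cap\xfree$ be connected and open, and let
$b\in U$ satisfy
\[
\inf_U\Theta<\eps<\Theta(b).
\]
Suppose that there is no $(\eps,h)$--front in $U$. Then there are $s\in[\eps/2,h)$, a point
$a\in U$, a time--optimal trajectory $\pi$ from $a$ with flow $\Phi$, and a connected open set
$U'\subset\xfree$ containing $\pi(s)$ and $\Phi_s(b)$, such that
\[
s<\Theta(a)<s+\eta,\qquad\inf_{U'}\Theta<\eta,\qquad\diam U'\le e^{Ls}\diam U.
\]
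\end{lemma}

\begin{proof}
By lower semicontinuity, $\{x\in U:\Theta(x)>\eps\}$ is open. Let $V$ be its component containing
$b$. Since $U$ is connected and $V\ne U$, the set $\Gamma:=U\cap\partial V$ is nonempty. We have
$\Theta\le\eps$ on $\Gamma$, since otherwise a ball about a point of $\Gamma$ would lie in $V$.
Put $m:=\inf_V\Theta\ge\eps$. As $\Gamma$ is not an $(\eps,h)$--front, $m<h$.

Let $s:=m-\eta/2$, and choose $a\in V$ with $\Theta(a)<m+\eta/2$. Let $\pi$ be a time--optimal
trajectory from $a$, let $\Phi$ be the flow along $\pi$, and set $U':=\Phi_s(V)$. This set is open
and connected because $\Phi_s$ is a homeomorphism. It is free because $\Theta>s$ on $V$. It
contains $\Phi_s(b)$ and $\pi(s)$, and $\Theta(\pi(s))\le\Theta(a)-s<\eta$. The diameter bound
follows from \eqref{eq:flow}, since $s<t^\circ$.
\end{proof}

\section{Discontinuities Generated at the Obstacle}\label{sec:disc}

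\subsection{A Necessary Condition for Envelope Generators}
The following argument adapts the propagation of discontinuities along optimal trajectories in
\cite[Theorem 5.5]{ADL}.

\begin{theorem}\label{thm:nec}
Every envelope generator lies in $\overline{\Sigma\cap\Cl}$.
\end{theorem}

\begin{proof}
Let $y_0$ be an envelope generator, and let $0<r<1/2$ and $0<\rho<\psi_-t^\circ/2$. Choose
$x\in E\cap B_r(y_0)$ with $\rho_{min}(x)<\rho$. There are $\nu<\rho$ and $\mu>\nu$ with
$x\in\partial W_\nu\cap\partial W_\mu$. So there are free points $x_k\to x$ and $z_k\to x$ in
$B_r(y_0)$ with $\clr(x_k)<\nu$ and $\clr(z_k)\ge\mu$. Let $\pi_k$ lead from $x_k$ to $\xobst$ at
cost less than $\nu$. Its duration satisfies $T_k\le\rho/\psi_-<t^\circ/2$.

Let $\zeta_k$ be the orbit of $z_k$ under the flow along $\pi_k$. It stays in $B_1(y_0)$. By
\eqref{eq:flow} and the uniform continuity of $\psi$ on compact sets, $\zeta_k$ costs less than
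$(\mu+\nu)/2$ when $k$ is large. Since $\clr(z_k)\ge\mu$, the trajectory $\zeta_k$ does not meet
$\xobst$, and $\clr\ge(\mu-\nu)/2$ along it. By \eqref{eq:compare},
\[
\Theta(\zeta_k(t))\ge2\delta:=\min\Big\{\frac{\mu-\nu}{2\psi_+},\,t^\circ\Big\}
\qquad\text{for }0\le t\le T_k.
\]

Along a subsequence, $T_k\to T$ and the $\pi_k$, continued to $[0,t^\circ]$, converge to a
trajectory $\pi$ from $x$ with $\pi(T)\in\xobst$. Let $y=\pi(\tau)\in\Cl$ be its first point in
$\xobst$. For $t<\tau$, the point $\pi(t)$ is free, satisfies $\Theta(\pi(t))\le\tau-t$, and is
the limit of $\zeta_k(t)$. Small balls about $\pi(t)$, with $t$ close to $\tau$, thus show that
$y\in\Sigma_\delta$. Finally, $\|y-y_0\|\le r+M\rho/\psi_-$, which is arbitrarily small.
\end{proof}

The converse is false, even for an analytic system and an analytic obstacle. The way in which it
fails motivates our main theorem.

\begin{ex}[Dubins Car: Disc of Critical Radius]\label{ex:dubins}
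Write states as $(p,\theta)\in\mathbb C\times\RR$, and consider
\[
\dot p=e^{i\theta},\qquad\dot\theta=u\in[-1,1],\qquad\xobst=\{|p|\le1\},\qquad\psi\equiv1.
\]
Let $y_0=(-i,0)$. The straight trajectory through $y_0$ is free before and after $y_0$. Also (H2)
holds, and so does (H1)(a), with $\xi$ the direction of that trajectory. We claim that
$y_0\in\Sigma\cap\Cl$, but that $y_0$ is not an envelope generator.

Put $z:=(|p|^2-1)/2$. Along any trajectory, $\dot z=\langle p,e^{i\theta}\rangle$ and
$\ddot z\ge1-|p|\ge-z$. Starting from $(-i(1+\eta),0)$ with $\eta>0$, we have $\dot z(0)=0$, so
$z(t)\ge z(0)\cos t>0$ for $t\le1$. Thus $\Theta\ge1$ at these points, and $y_0\in\Sigma$ by
Proposition~\ref{prop:seam}(c).

Now let $x$ be a free point close to $y_0$ for which $S:=\Theta(x)\le1/2$ is small, and take a
time--optimal trajectory from $x$. Suppose that $\dot z(S)=0$. Since the endpoint is close to
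$y_0$, the center of the left turning circle, $c:=p+ie^{i\theta}$, then vanishes at time $S$. Put
$w(s):=\int_0^s(1-u)$ and $A:=w(S)$. From $\dot c=\dot w\,e^{i\theta}$ we get
\[
c(0)=-\int_0^Se^{i\theta(s)}\dot w(s)\,ds,\qquad|c(0)|\le A.
\]
As $x$ is free, $c(0)\ne0$, so $A>0$. The control $u\equiv1$ brings the car from $x$ to the
position $q=c(0)-ie^{i(\theta(0)+S)}$ at time $S$. Since $0\le\dot w\le2$, the angle
\[
\alpha(s):=\theta(0)+S-\theta(s)=S-s+w(s)
\]
lies between $(A+w(s))/2$ and $1$. Using $\sin\alpha\ge\frac56\alpha$ on $[0,1]$, we find
\[
|q|^2-1=|c(0)|^2-2\int_0^S\sin\alpha(s)\,\dot w(s)\,ds
\le A^2-\frac56\int_0^A(A+w)\,dw=-\frac{A^2}4<0.
\]
So the obstacle can be reached before time $S$, a contradiction. Hence $\dot z(S)<0$, and the
optimal trajectory, when continued, enters $\operatorname{int}\xobst$ at once. By
\eqref{eq:interior} and lower semicontinuity, $\clr=\Theta$ is continuous at $x$, so $x\notin E$.
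Lower semicontinuity also gives $\Theta\le\rho_{min}$ on $\xfree$. Therefore $y_0$ is not an
envelope generator.

Observe that the control $u\equiv1$ drives the car from $y_0$ around the rim of the disc. By
rotational symmetry, this trajectory stays in $\Sigma$.
\end{ex}

\subsection{Sufficient Conditions for Envelope Generators}
We now show that a trajectory inside the seam is the only possible obstruction. Consider the
following two conditions at a point $y_0\in\Sigma$.
\begin{itemize}[leftmargin=4em]
\item[{\bf (N1)}] No trajectory of positive duration starts at $y_0$ and stays in $\Sigma$.
\item[{\bf (N2)}] The system does not stall at $y_0$, and there is $t_0>0$ with
$\mathcal A_{t_0}(y_0)\cap\Sigma=\{y_0\}$.
\end{itemize}
Condition (N1) allows trajectories to return to the seam at arbitrarily small times, but it
excludes the constant trajectory. Condition (N2) allows $0\in F(y_0)$.

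\begin{theorem}\label{thm:main}
Let $\xobst$ be any closed set, and let $y_0\in\Sigma$ satisfy {\rm(N1)} or {\rm(N2)}. Then $y_0$
is a front generator, and in particular an envelope generator. If moreover the system is reverse
accessible at all points near $y_0$, then
\[
\mathcal H^{n-1}\big(\{x\in E\cap B_R(y_0):\rho_{min}(x)<\rho\}\big)>0
\qquad\text{for all }R,\rho>0.
\]
\end{theorem}

The proof derives a trajectory confined to $\Sigma$ from a connectedness property. In this
respect it resembles Wa\.zewski's method; see \cite{G03} for that method in the setting of
differential inclusions.

\begin{proof}
By Proposition~\ref{prop:front}, it suffices to show that $y_0$ is a front generator. Fix
$\delta>0$ with $y_0\in\Sigma_\delta$, and let $0<R\le1$.

\medskip
\noindent{\bf Case 1: (N1) holds.} Put $S:=\min\{\delta/4,R/(4M)\}$, and consider numbers
\begin{equation}\label{eq:small}
0<\eps<h<S\qquad\text{with}\qquad h(1+2e^{2LS})\le R/2.
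\end{equation}

\noindent{\bf Claim:} If there is no $(\eps,h)$--front in $B_R(y_0)$, then there are times
$0=t_0<\dots<t_J$ with $t_J>S$ and $t_{j+1}-t_j<h$, a trajectory $\beta$ on $[0,t_J]$ with
$\beta(0)\in B_\eps(y_0)$, and connected open sets $U_j\subset\xfree$, such that
\begin{equation}\label{eq:chain}
\beta(t_j)\in U_j,\qquad\diam U_j\le2\eps e^{Lt_j},\qquad
\inf_{U_j}\Theta<\eps,\qquad\Theta(\beta(t_j))>\delta/2.
\end{equation}

To start, take $U_0$ from Definition~\ref{def:seam} with $r=\eps$, and choose $\beta(0)\in U_0$
with $\Theta(\beta(0))>\delta$. Suppose that the construction has reached a time $t_j\le S$. By
\eqref{eq:small} and \eqref{eq:chain}, the distance from $y_0$ to any point of $U_j$ is at most
$\eps+MS+2\eps e^{LS}<R$. Moreover $\Theta(\beta(t_j))>\delta/2>\eps$. So
Lemma~\ref{lem:transport} applies with $U=U_j$, $b=\beta(t_j)$ and $\eta=\eps$. With $s$, $\Phi$
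and $U'$ as given there, set
\[
t_{j+1}:=t_j+s,\qquad U_{j+1}:=U',\qquad
\beta(t_j+t):=\Phi_t(\beta(t_j))\quad(0\le t\le s).
\]
The first three properties in \eqref{eq:chain} pass to $j+1$ by the lemma. The fourth follows from
\eqref{eq:DPP}, since $\Theta(\beta(0))>\delta$ and $t_{j+1}<2S\le\delta/2$. Each step advances
time by at least $\eps/2$, so $S$ is exceeded after finitely many steps. This proves the Claim.

\medskip
Suppose now that the requirement in Definition~\ref{def:front} fails for this $R$. Then there are
$h_k\to0$ and $\eps_k\in(0,h_k)$ such that there is no $(\eps_k,h_k)$--front in $B_R(y_0)$. For
large $k$ the Claim provides $\beta^k$, $t^k_j$ and $U^k_j$. Along a subsequence, $\beta^k$
converges uniformly on $[0,S]$ to a trajectory $\beta$ from $y_0$.

Fix $t\in[0,S]$, and choose $j=j(k)$ with $t-h_k<t^k_j\le t$. By \eqref{eq:chain}, the connected
free sets $U^k_j$ shrink to $\beta(t)$. The infimum of $\Theta$ over them tends to zero, and the
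supremum exceeds $\delta/2$. Hence $\beta(t)\in\Sigma_{\delta/2}$ for every $t\in[0,S]$, contrary
to (N1).

\medskip
\noindent{\bf Case 2: (N2) holds.} Take $t_0$ small enough to serve both in (N2) and in
Definition~\ref{def:stall}, and put $h:=\min\{t_0,\delta/2,t^\circ\}$. Suppose that for some
$\eps\in(0,h)$ there is no $(\eps,h)$--front in $B_R(y_0)$. For $1/k<\min\{\eps,R\}$, take $U_k$
from Definition~\ref{def:seam} with $r=1/k$, and $b_k\in U_k$ with $\Theta(b_k)>\delta$.
Lemma~\ref{lem:transport}, with $\eta=1/k$, yields $s_k$, $a_k$, $\pi_k$ and $U_k'$. Along a
subsequence, $s_k\to s\in[\eps/2,h]$, and the $\pi_k$, continued to $[0,2h]$, converge uniformly
to a trajectory $\pi$ from $y_0$.

The sets $U'_k$ shrink to $\pi(s)$. We have $\inf_{U'_k}\Theta<1/k$, and \eqref{eq:DPP} gives
$\sup_{U'_k}\Theta>\delta-h\ge\delta/2$. So $\pi(s)\in\Sigma$, and (N2) forces $\pi(s)=y_0$. Since
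$\Theta(a_k)\to s$, the points $w_k:=\pi_k(\Theta(a_k))\in\xobst$ tend to $y_0$, as do the $a_k$.
By optimality,
\[
d(a_k,w_k)=\Theta(a_k)\to s\in(0,t_0].
\]
This contradicts the absence of stalling.
\end{proof}

Membership in the seam can itself be deduced from hypotheses like those of \cite{ADL}.

\begin{corollary}\label{cor:ADL}
Let $y_0\in\overline\Cl$ satisfy {\rm(H1$'$)}, {\rm(H2$'$)} and
$\F{\rho}(y_0)\cap\xfree\ne\emptyset$ for all $\rho>0$. Then $y_0\in\Sigma$, and both {\rm(N1)}
and {\rm(N2)} hold. In particular, the hypotheses of Theorem~\ref{thm:ADL} imply those of
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
There are free points $x_k\to y_0$ that are reached from $y_0$ in times $\tau_k\to0$. If
$\Theta(x_k)\le t_0-\tau_k$, then Proposition~\ref{prop:seam}(a) gives a trajectory from $y_0$
that is in $\Cl$ at a time in $(0,t_0]$, contrary to (H1$'$). So $\Theta(x_k)>t_0-\tau_k$, and
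$y_0\in\Sigma$ by Proposition~\ref{prop:seam}(c).

Since $\Sigma\subset\overline\Cl$, condition (H1$'$) gives (N1) and
$\mathcal A_{t_0}(y_0)\cap\Sigma=\{y_0\}$. It also excludes the constant trajectory, so
$0\notin F(y_0)$ and Proposition~\ref{prop:stall}(a) applies. The last assertion follows from
Proposition~\ref{prop:cone}.
\end{proof}

\subsection{Envelope Generators in the Plane}
Theorems~\ref{thm:nec} and~\ref{thm:main} together characterize the envelope generators in any
open set in which every seam point satisfies (N1) or (N2). In the plane this requires no
hypothesis relating the velocities to the obstacle. Recall that $\xobst$ is locally connected at
$y$ if $y$ has arbitrarily small connected neighborhoods relative to $\xobst$.

\begin{theorem}\label{thm:plane}
Let $n=2$, $y_0\in\xobddry$ and $0\notin F(y_0)$. Suppose that $\xobst$ is locally connected at
each of its points near $y_0$. Then the following are equivalent:
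\begin{enumerate}[label={\rm(\roman*)}]
\item $y_0$ is an envelope generator;
\item $y_0$ is a front generator;
\item $y_0\in\overline\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that (ii) implies (i) and that (i) implies (iii). Since the front generators form a closed
set, it remains to verify (N1) at every seam point near $y_0$.

After a rotation, there are $c>0$ and a ball $B$ about $y_0$ such that $v_2\ge c$ for all $x\in B$
and $v\in F(x)$, and $\xobst$ is locally connected at its points in $B$. The least slope
$\lambda(x):=\min\{v_1/v_2:v\in F(x)\}$ is Lipschitz on $B$. Every trajectory in $B$ traces a
Lipschitz graph $x_1=\sigma(x_2)$ with $\sigma'(s)\ge\lambda(\sigma(s),s)$ almost everywhere.
Conversely, the graph of a solution of
\begin{equation}\label{eq:extremal}
\ell'(s)=\lambda(\ell(s),s)
\end{equation}
is traced by a trajectory: select a minimizing velocity $v(s)$ measurably and put
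$dt=ds/v_2(s)\le ds/c$. For such $\sigma$ and $\ell$ we have
$(\sigma-\ell)'\ge-\operatorname{Lip}(\lambda)|\sigma-\ell|$. By Gronwall's lemma,
\begin{equation}\label{eq:order}
\text{each of the relations $\sigma\ge\ell$ and $\sigma>\ell$ persists as $s$ increases.}
\end{equation}

Suppose that a trajectory of positive duration lies in $\Sigma\cap B$. It traces the graph of a
function $\gamma$ over an open interval $I$. This graph lies in $\xobst$. So a connected free set
close to one of its points lies either on the right, $x_1>\gamma(x_2)$, or on the left. Call
$s\in I$ a \emph{right value} if, for some $\delta$, the sets $U$ of Definition~\ref{def:seam} at
$(\gamma(s),s)$ can be chosen on the right for all small $r$. Define \emph{left values} in the
same way. Every $s\in I$ is a right value or a left value.

\medskip
\noindent{\bf Claim:} If $s_0$ is a right value, then some interval $(s_0,s_1)\subset I$ contains
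no right value.

Take points $b_k\to(\gamma(s_0),s_0)$ on the right with $\Theta(b_k)>\delta$. Let $\ell_k$ and
$\ell$ be the solutions of \eqref{eq:extremal} through $b_k$ and through $(\gamma(s_0),s_0)$.
Choose $s_1\in I$ with $0<s_1-s_0<c\delta$, so close to $s_0$ that these solutions stay in $B$ up
to height $s_1$ for large $k$. For such $k$, the graph of $\ell_k$ from $b_k$ to height $s_1$ is
traversed in time less than $\delta$. It is therefore free, and so $\ell_k>\gamma$ along it. In
the limit, $\ell\ge\gamma$ on $[s_0,s_1]$. By \eqref{eq:order}, $\gamma=\ell$ on this interval.

Let $s_0<s'<s<s_1$ and $y:=(\gamma(s),s)$. Choose a connected neighborhood $N$ of $y$ relative to
$\xobst$ inside the strip $s'<x_2<s_1$. For large $k$, the free graph of $\ell_k$ crosses this
strip and passes to the right of $y$. So $N$ lies to its left. Letting $k\to\infty$, we get
$N\subset\{x_1\le\ell(x_2)\}$. If $s$ were a right value, there would be arbitrarily short
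trajectories that start arbitrarily near $y$, with $x_1>\ell(x_2)$, and end in $\xobst$, hence in
$N$. This contradicts \eqref{eq:order} and proves the Claim.

\medskip
By reflection, the Claim also holds for left values, and we may assume that a right value exists.
The Claim then gives an open interval of left values that contains no right value. Applying it
again gives a subinterval with no left value either, which is impossible.
\end{proof}

\subsection{Envelope Generators of Generic Obstacles}
In applications the obstacle often constrains only some coordinates of the state. We therefore
fix a surjective linear map $P:\RR^n\to\RR^m$, possibly the identity, and consider
\begin{equation}\label{eq:obst}
\xobst=\{x:\phi(Px)\le0\},\qquad\phi\in C^k(\RR^m).
\end{equation}
Here $1\le k\le\infty$, and $C^k(\RR^m)$ is the Fr\'echet space with the topology of locally
uniform convergence of derivatives. The system $F$ is fixed and satisfies only (SH1)--(SH3).

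The next lemma is a dimension count. It is similar in spirit to the theorem of Bernard and
Contreras \cite{BC08} on minimizing measures in finite--dimensional families of Lagrangians.

\begin{lemma}\label{lem:generic}
There is a residual set $\mathcal G\subset C^k(\RR^m)$ such that every $\phi\in\mathcal G$ has $0$
as a regular value and has the following property. For all $x\in\RR^n$ and all rational $t>0$, if
$\phi\ge0$ on $P\mathcal A_t(x)$, then $\phi$ has at most $n$ zeros in $P\mathcal A_t(x)$.
\end{lemma}

\begin{proof}
For each integer $N$, the functions with no critical zero in $\overline{B_N(0)}$ form an open set,
which is dense by mollification and Sard's theorem. So the first property is residual.

Fix $N$, a rational $t>0$, and closed balls $D_0,\dots,D_n\subset\RR^m$ with rational centers and
radii whose concentric doubles $2D_i$ are pairwise disjoint. Let $Z$ be the set of $\phi$ for
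which there is $x$ with $\|x\|\le N$ such that $\phi\ge0$ on $P\mathcal A_t(x)$ and $\phi$ has a
zero in each $D_i\cap P\mathcal A_t(x)$. The countably many sets $Z$ cover all $\phi$ that violate
the second property. Each $Z$ is closed, because $\mathcal A_t(x)$ is compact and depends
continuously on $x$. It remains to show that $Z$ has empty interior.

Choose smooth functions $\chi_i:\RR^m\to[0,1]$ with disjoint compact supports and $\chi_i=1$ on
$2D_i$. Choose Lipschitz functions $\kappa_i\ge0$ with $\kappa_i=0$ on $D_i$ and $\kappa_i=1$
outside $2D_i$. Given $\phi$, define $Q:\RR^n\to\RR^{n+1}$ by
\[
Q_i(x):=\min_{P\mathcal A_t(x)}(\phi+\kappa_i),\qquad i=0,\dots,n.
\]
This map is locally Lipschitz, so its image has Lebesgue measure zero.

Suppose that $\phi_s:=\phi+\sum_is_i\chi_i$ belongs to $Z$ for some
$s\in[-\frac12,\frac12]^{n+1}$, and let $x$ be a corresponding point. On
$P\mathcal A_t(x)\cap2D_i$ we have $\phi+\kappa_i\ge\phi_s-s_i\ge-s_i$, with equality at a zero of
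$\phi_s$ in $D_i$. On the rest of $P\mathcal A_t(x)$ we have
$\phi+\kappa_i\ge-\frac12+1\ge-s_i$. Hence $s=-Q(x)$. It follows that $\phi_s\notin Z$ for almost
every small $s$, so $\phi$ is not an interior point of $Z$.
\end{proof}

Call $y$ a {\bf grazing point} if $y\in\Cl$ and there is $t>0$ such that every trajectory from $y$
is free at all times in $(0,t]$. This notion makes no reference to the values of clearance
near $y$.

\begin{theorem}\label{thm:generic}
Let $\xobst$ be given by \eqref{eq:obst} with $\phi\in\mathcal G$, and let $y_0\in\xobddry$.
\begin{enumerate}
\item If $0\notin PF(y_0)$, then statements {\rm(i)--(iii)} of Theorem~\ref{thm:plane} are
equivalent. They hold if and only if $y_0$ lies in the closure of the set of grazing points.
\item If $P$ is the identity and the system does not stall at any point near $y_0$, then
{\rm(i)--(iii)} are equivalent.
\end{enumerate}
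\end{theorem}

\begin{proof}
As before, for the equivalence of (i)--(iii) it suffices to verify (N1) or (N2) at each seam point
$y$ near $y_0$. Let $y\in\Sigma_\delta$, and take a rational $t\in(0,\delta)$. By
\eqref{eq:interior}, $\phi\ge0$ on $P\mathcal A_t(y)$. By Lemma~\ref{lem:generic}, the set
$P(\mathcal A_t(y)\cap\xobst)$ is finite. Since $\mathcal A_t(y)$ shrinks to $y$ as $t\searrow0$,
\begin{equation}\label{eq:fiber}
P(\mathcal A_t(y)\cap\xobst)=\{Py\}\qquad\text{for all small }t>0.
\end{equation}
In case (b), this gives (N2) at $y$.

In case (a), we have $0\notin PF(y)$ for $y$ near $y_0$. So there is $\xi\in\RR^m$ such that
$\langle P\pi(\cdot),\xi\rangle$ is strictly increasing, on a fixed short interval, along every
trajectory $\pi$ from $y$. By \eqref{eq:fiber}, these trajectories are free on a common interval
$(0,t]$. Thus (N1) holds at $y$, and $y$ is a grazing point if $y\in\Cl$. By
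Theorem~\ref{thm:nec}, (i) implies that $y_0$ lies in the closure of the grazing points.

Conversely, (H2$'$) holds at every boundary point, because $0$ is a regular value of
$\phi\circ P$. So every grazing point satisfies the hypotheses of Corollary~\ref{cor:ADL}, and
every limit of grazing points is a front generator.
\end{proof}

\begin{ex}
We end with two applications that lie outside Theorem~\ref{thm:ADL}, followed by examples that
mark the limits of our results. In all of them $\psi\equiv1$.
\begin{enumerate}
\item {\bf (Horizontal Motion)} Let $F\equiv\{v\in\RR^2:\|v\|\le1,\ v_2\ge0\}$ and
$\xobst=(-\infty,0]^2$. Up to convexification of the velocities, this is the example used in
\cite{ADL} to show that (H1) is not necessary. On free space, $\Theta(x)=x_1$ if $x_2\le0$ and
$\Theta(x)=\infty$ otherwise, so $\Sigma=\{0\}$. Proposition~\ref{prop:stall}(b) gives (N2). Thus
Theorem~\ref{thm:main} applies at the origin, although $h_F(0,\xi)\le0$ for every $\xi$.

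\item {\bf (Thin Obstacle)} Let $F\equiv[-1,1]\times\{1\}$, the Galaga system of \cite{ADL}, and
let $\xobst$ be the unit circle. Then (H2) fails at every point. Fix $y\in\xobst$ and one side of
the circle, with unit normal $\nu=\pm y$ pointing into that side. If $h_F(y,\nu)>0$, then $\Theta$
is bounded away from zero on that side near $y$. If a straight trajectory from $y$ enters the
other side at once, then $\Theta$ tends to zero at $y$ on the chosen side. The only remaining case
is the outer side at $y_\pm=(\pm1,1)/\sqrt2$. There $\Theta$ tends to zero along the incoming
tangent, and $\Theta=\infty$ above the tangent line. So $\Sigma=\{y_+,y_-\}$, and by
Theorem~\ref{thm:plane} these two points are exactly the envelope generators.

\item {\bf (Stalling)} Let $F\equiv\overline{B_1((0,1))}$ and $\xobst=\{0\}\subset\RR^2$. Then
$\Theta(x)=\|x\|^2/(2|x_2|)$ if $x_2<0$, and $\Theta=\infty$ on the rest of free space. So
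$\Sigma=\{0\}$, while $\Theta:\xfree\to[0,\infty]$ is continuous and $E=\emptyset$. Hence the
absence of stalling cannot be dropped from (N2), nor $0\notin F(y_0)$ from
Theorem~\ref{thm:plane}.

\item {\bf (Oscillating Obstacle)} Let $F\equiv\{(0,1)\}$ and
$\xfree=\{x_1>0,\ x_2<\sin(1/x_1)\}$. Then $\Theta(x)=\sin(1/x_1)-x_2$ is continuous on $\xfree$,
so $E=\emptyset$. Small quarter discs in $\{x_1>0,\ x_2<-1\}$ show that $(0,-1)\in\Sigma$. Hence
local connectedness cannot be dropped from Theorem~\ref{thm:plane}.

\item {\bf (No Accessibility)} Let $F\equiv\{v\}$ with $v\ne0$, and let $\xobst=\{0\}\subset\RR^n$
with $n\ge3$. The origin is a seam point satisfying (N1), but $E$ is a half--line. Hence reverse
accessibility cannot be dropped from the last assertion of Theorem~\ref{thm:main}.

\item {\bf (Motion Along the Seam)} Add to example (a) a third coordinate with
$\dot x_3\in[-1,1]$, and take $\xobst=(-\infty,0]^2\times\RR$. The function $\Theta$ is unchanged,
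so every point of the edge is a seam point and an envelope generator. Both (N1) and (N2) fail,
since trajectories can run along the edge. Together with Example~\ref{ex:dubins}, this shows that
a trajectory inside the seam is compatible with either outcome.
\end{enumerate}
\end{ex}

\end{document}
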